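# The Cost of Auxiliary Atoms in Logic Programs with Ordered Disjunction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Charalambidis, Rondogiannis and Troumpoukis gave logic programs with ordered disjunction (LPODs) a four-valued semantics in which answer sets are compared by their truth values alone. We show that this has a price: a subformula can no longer be abbreviated freely by a fresh atom. Consider translations that preserve the most preferred answer sets in every LPOD context and do not increase the number of answer sets. To translate the rule $c\leftarrow a_1,\dots,a_m$ into an LPOD with at most $k\ge2$ positive body atoms per rule, $m\log_k m\pm O(m)$ auxiliary atoms are necessary and sufficient. The rule $c\leftarrow(a_1\vee b_1),\dots,(a_m\vee b_m)$ needs size $\Omega(2^m/\sqrt m)$, even if the translation is a disjunctive LPOD under the reduct semantics. Both costs are linear under the original semantics of LPODs. If the number of answer sets may grow by a factor $K\le m$, the second cost lies between $\Omega(2^{m/(2K)})$ and $O(m2^{m/K})$. We also refute, and then repair, the theorem that identifies the reduct semantics of disjunctive LPODs with their minimal-model semantics. Under the latter, the second rule has a translation of linear size.

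**Keywords:** Ordered Disjunction, Answer Sets, Auxiliary Atoms, Lower Bounds.

## 1 Introduction

In a logic program with ordered disjunction (LPOD), a rule head $C_1\times\cdots\times C_n$ lists alternatives from best to worst. The original semantics (Brewka 2002; Brewka et al. 2004) ranks answer sets by how well they satisfy the individual rules. Charalambidis et al. (2021), whose paper we call CRT, replaced this ranking by a model-theoretic one. A failed option receives a special truth value $F^*$, and the most preferred answer sets are those whose set of $F^*$ atoms is minimal. Strong equivalence then becomes equivalence in a four-valued logic (Charalambidis et al. 2022).

This logic gives a meaning to arbitrary formulas, so one would like to extend the semantics to richer rules by compiling them into simple ones. In answer set programming this is done by naming subformulas with fresh atoms (Janhunen 2000; Pearce et al. 2002). Under the CRT semantics, however, a fresh atom may itself receive the value $F^*$ and so change the ranking. We therefore ask: *how expensive is it to simplify a rule without disturbing the preferences of the program around it?*

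We answer this question for two basic simplifications. A translation must preserve the most preferred answer sets in every LPOD context. We call it *parsimonious* if it never increases the number of answer sets. Our results, none of which needs a complexity assumption, are as follows:

- Splitting a rule is as expensive as sorting. An optimal parsimonious translation of $c\leftarrow a_1,\dots,a_m$ into an LPOD with at most $k\ge2$ positive body atoms per rule has $m\log_k m\pm O(m)$ auxiliary atoms.

- Disjunctions in rule bodies cannot be eliminated parsimoniously in polynomial size. This holds even for translations into the disjunctive LPODs (DLPODs) of CRT, with answer sets defined by the reduct. For a body with $m$ binary disjunctions, polynomial size becomes possible exactly when the number of answer sets may grow by a factor $\Omega(m/\log m)$.

- Theorem 2 of CRT, which characterizes the answer sets of DLPODs as minimal models, is false as stated. We repair it by changing the ordering of the truth values. We also show that the two semantics it identifies are exponentially far apart in the size of parsimonious translations.

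Section 2 recalls the semantics. Sections 3 and 4 pose the problem and explain the ideas, and Sections 5 to 8 state the results. All proofs are in the appendices.

## 2 Background on LPODs

Programs are finite and propositional. Like Charalambidis et al. (2022), we omit strong negation. The semantic notions of this section are from CRT, whose results we cite by their numbers in the arXiv version.

**Definition 1.** A *DLPOD* is a set of rules
$$\mathcal C_1\times\cdots\times\mathcal C_n\leftarrow A,\ \mathit{not}\ B. \tag{1}$$
Here each $\mathcal C_j$ is a nonempty set of atoms, read as a disjunction, and $A$ and $B$ are the sets of positive and negative body atoms. The program is an *LPOD* if every $\mathcal C_j$ is a singleton, and *normal* if in addition $n=1$ in every rule.

We write $\mathit{At}(P)$ for the set of atoms of $P$. The *size* $\|P\|$ is the number of occurrences of atoms in $P$.

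The truth values are $F<F^*<T^*<T$, and the connectives are interpreted as follows:

- Conjunction is minimum and disjunction is maximum.
- $\mathit{not}\ v$ is $T$ if $v\le F^*$, and $F$ otherwise.
- $v\leftarrow w$ is $T$ if $v\ge w$, and $F$ otherwise.
- $v\times w$ is $w$ if $v=F^*$, and $v$ otherwise.

A *model* gives the value $T$ to every rule. An interpretation is *solid* if it does not use $T^*$. We write a solid interpretation as a pair $(X,U)$, where $X$ contains the atoms with value $T$ and $U$ those with value $F^*$. We call the atoms of $U$ *marked*.

**Definition 2.** Let $M=(X,U)$ be solid. For each rule (1) of $P$ with $B\cap X=\emptyset$, let $r$ be the least index with $M(\mathcal C_r)\ne F^*$, or $n$ if there is none. The *reduct* $P^M_\times$ contains the rules $\mathcal C_j\leftarrow F^*,A$ for $j<r$, and $\mathcal C_r\leftarrow A$. We call $M$ an *answer set* if it is $\le$-minimal among the solid models of $P^M_\times$. It is *most preferred* if no answer set $(X',U')$ has $U'\subsetneq U$.

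Let $\preceq$ be the partial order generated by $F\prec F^*$ and $F\prec T^*\prec T$, extended pointwise. Theorem 1 of CRT states that the answer sets of an LPOD are exactly its $\preceq$-minimal models that are solid.

## 3 An Issue with Auxiliary Atoms

**Example 1.** Consider the program:

```
wine × beer.        f ← wine, not f.
pub × cinema.       late ← not cinema.
taxi ← wine, late, rain.
```

Its answer sets are $(\{\mathtt{beer,pub,late}\},\{\mathtt{wine,f}\})$ and $(\{\mathtt{beer,cinema}\},\{\mathtt{wine,f,pub}\})$. Only the first is most preferred. Now split the last rule in the usual way:

```
z ← wine, late.     taxi ← z, rain.
```

The atom `z` is marked in the first answer set and not in the second. The two become incomparable, and the cinema is now also most preferred. Yet the rule that we split could never fire, since `rain` has the value $F$.

A more careful translation might avoid this effect. The following definition places no restriction on how it does so.

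**Definition 3.** Let $P$ be an LPOD and $Q$ a DLPOD with $\mathit{At}(P)\subseteq\mathit{At}(Q)$. The atoms of $\mathit{At}(Q)\setminus\mathit{At}(P)$ are *auxiliary*. A *context* is an LPOD that contains no auxiliary atom.

- $Q$ is a *translation* of $P$ if, for every context $R$, restricting the most preferred answer sets of $Q\cup R$ to $\mathit{At}(P\cup R)$ gives exactly the most preferred answer sets of $P\cup R$.
- The translation has *ambiguity at most $K$*, for an integer $K\ge1$, if $Q\cup R$ has at most $K$ times as many answer sets as $P\cup R$ for every context $R$. It is *parsimonious* if this holds with $K=1$.

In particular, a translation that preserves answer sets one-to-one is parsimonious.

For $m\ge2$ we study two programs. The program $\mathit{Long}_m$ is the single rule $c\leftarrow a_1,\dots,a_m$. The program $\mathit{Nest}_m$ consists of the $2^m$ rules $c\leftarrow x_1,\dots,x_m$ with $x_i\in\{a_i,b_i\}$. By distributivity, it has the same four-valued models as
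$$c\leftarrow(a_1\vee b_1)\wedge\cdots\wedge(a_m\vee b_m).$$

Under the original semantics, every answer set satisfies a normal rule to the best degree, so the usual abbreviations are harmless. They split $\mathit{Long}_m$ into binary rules with $m-2$ auxiliary atoms, and they replace $\mathit{Nest}_m$ by $2m+1$ rules of total size $O(m)$.

## 4 An Intuitive Overview of the Bounds

In Example 1, whether `z` is marked depends on whether `late` is true. A context can always detect such a dependence. It offers two scenarios with the same marked atoms and different true atoms, and it penalizes one scenario slightly. If the auxiliary marks differ, the penalty may no longer decide the comparison.

In a parsimonious translation, therefore, the auxiliary marks are determined by the original marks. The translation processes the marked atoms and the true atoms separately, and it can combine the two results only at the very end.

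For $\mathit{Nest}_m$, it must decide whether the marked atoms cover all the pairs missed by the true atoms. This is the set disjointness problem of communication complexity, and it forces exponential size.

For $\mathit{Long}_m$, it suffices to compare the *number* of marked $a_i$ with the number of $a_i$ that are not true. But negation cannot tell $F^*$ from $F$, so the marks must be counted by a monotone computation. Merge sort does this, and we show that no method is substantially better.

## 5 Separating True Atoms from Marked Atoms

We first describe answer sets by two classical programs.

**Definition 4.** Let $P$ be a DLPOD and $X$ a set of atoms. Each rule (1) with $B\cap X=\emptyset$ contributes:

- to $P^X$, the rule $\mathcal C_r\leftarrow A$, where $r$ is the least index with $\mathcal C_r\cap X\neq\emptyset$, or $n$ if there is none;
- to $\mathit{Mark}(P,X)$, the clause $\mathcal C_j\leftarrow A\setminus X$ for every $j$ such that $\mathcal C_1,\dots,\mathcal C_j$ are all disjoint from $X$.

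We call $X$ *stable* for $P$ if it is a minimal classical model of $P^X$.

**Lemma 1.** *The pair $(X,U)$ is an answer set of a DLPOD $P$ iff $X$ is stable for $P$ and $U$ is a minimal classical model of $\mathit{Mark}(P,X)$.*

For LPODs, this description is implicit in the proof of Lemma 6 of CRT. No atom of $X$ occurs in $\mathit{Mark}(P,X)$, and its clauses have nonempty heads. Hence every stable set yields at least one answer set, and exactly one if $P$ is an LPOD.

Now let $P$ be $\mathit{Long}_m$ or $\mathit{Nest}_m$, let $\Sigma=\mathit{At}(P)$, and let $Q$ be a translation of $P$. For $Y\subseteq\Sigma$, let $\mathit{cl}(Y)$ be the least classical model of $P$ that contains $Y$. We call $Y$ *closed* if $\mathit{cl}(Y)=Y$.

**Definition 5.** For closed $Y$, let $E(Y)$ consist of the stable sets $X$ of $Q\cup\{y\leftarrow\ \mid y\in Y\}$ with $X\cap\Sigma=Y$. A set $U\subseteq\mathit{At}(Q)$ *fits* $X$ if it is disjoint from $X$ and satisfies $\mathit{Mark}(Q,X)$. For $S\subseteq\Sigma\setminus Y$, let $\mathcal U(Y,S)$ consist of the supersets of $S$ that fit some member of $E(Y)$.

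Both lower bounds rest on the next lemma. Its last part says that a single set of marks must serve for many choices of the true atoms.

**Lemma 2.** *Let $Q$ have ambiguity at most $K$.*

1. *For every closed $Y$, $1\le|E(Y)|\le K$.*
2. *For every closed $Y$ and every $S\subseteq\Sigma\setminus Y$, each member of $\mathcal U(Y,S)$ contains $\mathit{cl}(Y\cup S)\setminus Y$.*
3. *For every closed $S$, there is a minimal member $U_S$ of $\mathcal U(\emptyset,S)$ with $U_S\cap\Sigma=S$ and the following property. If $Y$ is disjoint from $S$, and both $Y$ and $Y\cup S$ are closed, then $U_S\in\mathcal U(Y,S)$.*

## 6 Splitting a Long Rule

**Theorem 1.** *Let $m,k\ge2$.*

1. *Let $Q$ be an LPOD with at most $k$ positive body atoms per rule. If $Q$ is a translation of $\mathit{Long}_m$ with ambiguity at most $K$, then its number of auxiliary atoms is at least*
$$\frac{\log_k\big((m-1)!\big)-2m\log_kK}{K}-m-1.$$
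2. *$\mathit{Long}_m$ has a parsimonious translation with at most $m\log_km+O(m)$ auxiliary atoms. It is a normal program with at most $k$ positive and two negative body atoms per rule.*
3. *$\mathit{Long}_m$ has a parsimonious translation of size $O(m\log m)$. It is a normal program with at most two positive and two negative body atoms per rule.*

For parsimonious translations, the optimal number of auxiliary atoms is thus
$$m\log_km\pm O(m),$$
where the implied constant does not depend on $k$. For any fixed $k$ and $K$, the optimal size is $\Theta(m\log m)$. The lower bound allows any number of rules, recursion, and heads and negative bodies of any length.

## 7 Eliminating Disjunctions from Rule Bodies

The next lower bound restricts neither the length of rules nor the number of auxiliary atoms.

**Theorem 2.** *Let $m\ge2$, and let answer sets be as in Definition 2.*

1. *Every DLPOD $Q$ that is a parsimonious translation of $\mathit{Nest}_m$ has $\|Q\|\ge\frac12\binom m{\lfloor m/2\rfloor}$.*
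2. *Every DLPOD $Q$ that is a translation of $\mathit{Nest}_m$ with ambiguity at most $K$ has $\|Q\|\ge(2^m-2)^{1/(2K)}$.*
3. *For $1\le K\le m$, some LPOD of size $O(m2^{m/K})$ is a translation of $\mathit{Nest}_m$ with ambiguity at most $K$.*

The program $\mathit{Nest}_m$ itself has size $(m+1)2^m$. So in a parsimonious translation, auxiliary atoms save at most a factor $O(m^{3/2})$ over simply multiplying out the body. By parts 2 and 3, polynomial size is attainable exactly when $K=\Omega(m/\log m)$.

A bound on the ambiguity is needed in both theorems. With $K=m$, the construction of part 3 has linear size and at most two positive body atoms per rule, and it also applies to $\mathit{Long}_m$. Its ambiguities multiply, however: applied to $\ell$ such rules of a program, it increases the number of answer sets by the factor $m^\ell$.

## 8 The Two Semantics of Disjunctive LPODs

Theorem 2 of CRT asserts that the answer sets of a DLPOD are its solid $\preceq$-minimal models. If this were so, our lower bound would apply to those models too. The following program is a counterexample to that theorem, and to Lemma 10 of CRT.

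**Example 2.** Consider the program:

```
(a ∨ b) × c.        b × c.        f ← b, not f.
```

Let $M=(\{a,c\},\{b,f\})$. Its reduct consists of $a\vee b$, $\ b\leftarrow F^*$, $\ c$ and $f\leftarrow b$. No value of $M$ can be lowered without violating one of these rules, so $M$ is an answer set. However, $N=(\{c\},\{b,f\})$ is a model of the program, because $(F\vee F^*)\times T=T$. Since $N\preceq M$ and $N\neq M$, the answer set $M$ is not $\preceq$-minimal. Every answer set marks $b$ and $f$, so $M$ is even most preferred.

The proof in CRT relies on the fact that $N\preceq M$ and $M(\mathcal C)=T$ exclude $N(\mathcal C)=F^*$. This holds for an atom but fails for a disjunction, so the results for LPODs are unaffected. To repair the theorem, let $\preceq_0$ be the order whose only strict pairs are $F\prec_0F^*$ and $T^*\prec_0T$.

**Theorem 3.** *Let $P$ be a DLPOD.*

1. *The answer sets of $P$ are exactly its solid $\preceq_0$-minimal models.*
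2. *The solid $\preceq$-minimal models of $P$ are exactly the answer sets $(X,U)$ for which $P$ has no other solid model $(X',U')$ with $X'\subseteq X$ and $U'\subseteq U$.*

CRT thus defines two different semantics for DLPODs. Under the reduct, marks have no influence on which atoms are true. Under $\preceq$, marking an atom can eliminate an answer set. This is enough to remove the exponential lower bound.

**Theorem 4.** *If answer sets are replaced by solid $\preceq$-minimal models throughout Definition 3, then some DLPOD of size $O(m)$ is a parsimonious translation of $\mathit{Nest}_m$.*

## 9 Related and Future Work

The closest work concerns the replacement of one LPOD by another without auxiliary atoms. Faber et al. (2008) characterize when this is safe under the original semantics, and Charalambidis et al. (2022) do so under the CRT semantics. From the latter paper we borrow the rules that force an atom to have the value $F^*$. We know of no earlier bounds on auxiliary atoms under this semantics.

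Definition 3 adapts the strongly faithful translations of Pearce et al. (2002), who translate nested programs into disjunctive ones in polynomial size, with a one-to-one correspondence of answer sets. Theorem 2 shows that their result has no counterpart for the reduct semantics of CRT. Janhunen (2000) classifies ordinary programs by their number of positive body atoms. As in that setting, two positive body atoms suffice for $\mathit{Long}_m$, but Theorem 1 shows that the cost is no longer linear.

Our proofs use several classical techniques. Summing the lengths of disjoint paths is the method behind the $\Omega(m\log m)$ bounds for monotone sorting and merging (Pippenger and Valiant 1976; Lamagna 1979). Those bounds cannot be applied directly, because a translation need not compute any prescribed auxiliary function. The lower bounds of Theorem 2 adapt the fooling-set argument for disjointness (see Kushilevitz and Nisan 1997). The upper bounds of Theorem 1 use the totalizer of Bailleux and Boufkhad (2003) and the sorting network of Ajtai et al. (1983). Replacing a non-monotone test by a count recalls the slice functions of Berkowitz (1982).

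We leave open the optimal dependence on $K$ in Theorem 1, the factor 2 in the exponent of Theorem 2, and whether disjunctive heads lower the cost of splitting a rule under the reduct semantics. Our results also suggest extending the language with a declaration that excludes chosen atoms from the comparison of answer sets. The usual abbreviations would then be available again, so such a declaration can make programs exponentially shorter.

## References

Ajtai, M., Komlós, J., and Szemerédi, E. 1983. Sorting in $c\log n$ parallel steps. *Combinatorica* 3.

Bailleux, O. and Boufkhad, Y. 2003. Efficient CNF encoding of Boolean cardinality constraints. In *CP 2003*.

Berkowitz, S. 1982. On some relationships between monotone and non-monotone circuit complexity. Technical report, University of Toronto.

Brewka, G. 2002. Logic programming with ordered disjunction. In *AAAI 2002*.

Brewka, G., Niemelä, I., and Syrjänen, T. 2004. Logic programs with ordered disjunction. *Computational Intelligence* 20.

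Charalambidis, A., Nomikos, C., and Rondogiannis, P. 2022. Strong equivalence of logic programs with ordered disjunction: a logical perspective. *TPLP* 22. arXiv:2205.04882.

Charalambidis, A., Rondogiannis, P., and Troumpoukis, A. 2021. A logical characterization of the preferred models of logic programs with ordered disjunction. *TPLP* 21. arXiv:2108.03369.

Faber, W., Tompits, H., and Woltran, S. 2008. Notions of strong equivalence for logic programs with ordered disjunction. In *KR 2008*.

Janhunen, T. 2000. Comparing the expressive powers of some syntactically restricted classes of logic programs. In *CL 2000*.

Kushilevitz, E. and Nisan, N. 1997. *Communication Complexity*. Cambridge University Press.

Lamagna, E. A. 1979. The complexity of monotone networks for certain bilinear forms, routing problems, sorting, and merging. *IEEE Transactions on Computers* C-28.

Muller, D. E. and Preparata, F. P. 1975. Bounds to complexities of networks for sorting and for switching. *Journal of the ACM* 22.

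Pearce, D., Sarsakov, V., Schaub, T., Tompits, H., and Woltran, S. 2002. A polynomial translation of logic programs with nested expressions into disjunctive logic programs: preliminary report. arXiv:cs/0207071.

Pippenger, N. and Valiant, L. G. 1976. Shifting graphs and their applications. *Journal of the ACM* 23.

## Appendix A: Proofs of Section 5

We use two immediate facts throughout. Every atom of a stable set $X$ occurs in the head of a rule of $P^X$ whose body is contained in $X$. Also, a rule whose positive body is not contained in $X$ has no effect on whether $X$ is stable.

### Proof of Lemma 1

Let $M=(X,U)$. Rules with $B\cap X\neq\emptyset$ contribute nothing to $P^M_\times$, $P^X$ or $\mathit{Mark}(P,X)$. If $A\not\subseteq X\cup U$, the three contributions of the rule are satisfied by every $N\le M$, every subset of $X$ and every subset of $U$, respectively. We discard both kinds of rules.

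For a remaining rule, let $r$ be the index of Definition 4. Suppose that $M(\mathcal C_j)=F$ for some $j<r$, and take the least such $j$. Then $M$ violates the rule $\mathcal C_j\leftarrow A$ of $P^M_\times$, and $U$ violates the clause $\mathcal C_j\leftarrow A\setminus X$. Both sides of the lemma are then false.

We may therefore assume that Definitions 2 and 4 give the same index $r$ for every remaining rule. A solid interpretation $(X',U')\le M$ then satisfies $P^M_\times$ iff both of the following hold:

- (a) $X'$ satisfies $P^X$.
- (b) For each remaining rule with $A\subseteq X'\cup U'$, the set $X'\cup U'$ meets each of $\mathcal C_1,\dots,\mathcal C_r$.

When $X\subseteq X'\cup U'$, condition (b) says exactly that $U'\setminus X$ satisfies $\mathit{Mark}(P,X)$.

Suppose that $X$ and $U$ are minimal models of the two classical programs. Then $M$ satisfies $P^M_\times$. For any model $(X',U')\le M$, condition (a) gives $X'=X$, and then (b) gives $U'=U$. So $M$ is an answer set.

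Conversely, let $M$ be an answer set. Then $X$ and $U$ satisfy the two classical programs. If $X'\subseteq X$ and $U'\subseteq U$ also satisfy them, then $(X',\,U'\cup(X\setminus X'))\le M$ is a model of $P^M_\times$. It must equal $M$, so $X'=X$ and $U'=U$. ∎

### Proof of Lemma 2

Let $Y_1,Y_2$ be closed, and let $S\subseteq\Sigma$ be disjoint from both. Using fresh atoms $t,u,f,s_1,s_2$, we define a context $R=R(Y_1,Y_2,S)$. It contains the rules
$$t.\qquad u\times t.\qquad f\leftarrow u,\mathit{not}\ f. \tag{2}$$
and, for $i=1,2$, the rules
$$\begin{array}{ll}
s_1\times s_2.&\\
x\leftarrow u.&(x\in S)\\
y\leftarrow\mathit{not}\ s_{3-i}.&(y\in Y_i)\\
f\leftarrow x,\mathit{not}\ s_{3-i},\mathit{not}\ f.&(x\in\Sigma\setminus Y_i)
\end{array}$$

A stable set of $Q\cup R$ cannot contain $f$, since every rule for $f$ has $\mathit{not}\ f$ in its body. Hence it omits $u$. It contains $t$ and exactly one $s_i$, and it then meets $\Sigma$ in $Y_i$. The stable sets are therefore the sets $X\cup\{t,s_i\}$ with $X\in E(Y_i)$. We call $i$ the *scenario*.

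By Lemma 1, the answer sets are
$$(X\cup\{t,s_1\},\ U\cup\{u,f\})\quad\text{and}\quad(X\cup\{t,s_2\},\ U\cup\{u,f,s_1\}),$$
where $X$ belongs to $E(Y_1)$ or $E(Y_2)$ respectively, and $U$ is minimal among the supersets of $S$ that fit $X$. In the same way, $P\cup R$ has exactly one answer set in each scenario, with $X=Y_i$ and $U=\mathit{cl}(Y_i\cup S)\setminus Y_i$.

*Part 1.* Take $Y_1=Y_2=Y$. The program $Q\cup R$ has at least $2|E(Y)|$ answer sets and at most $2K$. It has at least one, because $P\cup R$ has a most preferred answer set.

*Part 2.* In the same context, a minimal member $U$ of $\mathcal U(Y,S)$ gives a most preferred answer set in scenario 1. Its restriction is an answer set of $P\cup R$, so
$$U\cap\Sigma=\mathit{cl}(Y\cup S)\setminus Y. \tag{3}$$
Every member of $\mathcal U(Y,S)$ contains a minimal one.

*Part 3.* The family $\mathcal U(\emptyset,S)$ is nonempty, since it contains $\mathit{At}(Q)\setminus X$ for any $X\in E(\emptyset)$. Fix a minimal member $U_S$. By (3), $U_S\cap\Sigma=S$.

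Suppose that $Y_1\cup S$ and $Y_2\cup S$ are both closed. The two answer sets of $P\cup R$ then mark $S\cup\{u,f\}$ and $S\cup\{u,f,s_1\}$, so only the first is most preferred. Hence no answer set of $Q\cup R$ in scenario 2 is most preferred.

A minimal member $U$ of $\mathcal U(Y_2,S)$ gives an answer set in scenario 2 to which no answer set of that scenario is preferred. Some answer set of scenario 1 must therefore be preferred to it. Consequently $U$ contains a member of $\mathcal U(Y_1,S)$, and hence a minimal one.

Apply this first with $(Y_1,Y_2)=(Y,\emptyset)$ and then with $(Y_1,Y_2)=(\emptyset,Y)$. We obtain $U_S\supseteq U'\supseteq U''$ with $U'\in\mathcal U(Y,S)$ and $U''\in\mathcal U(\emptyset,S)$. By the minimality of $U_S$, the three sets are equal. ∎

## Appendix B: Proofs of Section 6

Let $\Gamma=\{a_1,\dots,a_m\}$. Every proper subset of $\Gamma$ is closed for $\mathit{Long}_m$.

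### Proof of Theorem 1, part 1

Since $Q$ is an LPOD, each program $\mathit{Mark}(Q,X)$ consists of definite clauses with at most $k$ body atoms. For $Z\in E(\emptyset)$ and $S\subsetneq\Gamma$, let $V_Z(S)$ be the least model of $\mathit{Mark}(Q,Z)$ that contains $S$. Each $V_Z$ is monotone in $S$. By minimality, the set $U_S$ of Lemma 2 equals $V_Z(S)$ for some $Z$.

Fix $S$ with $\emptyset\ne S\subsetneq\Gamma$, and let $Y=\Gamma\setminus S$. We show that removing a random element of $S$ removes many marks.

*Step 1: a small obstruction.* For $Z\in E(\emptyset)$ and $X\in E(Y)$, we choose a set $W(Z,X)\subseteq V_Z(S)$ of at most $k$ atoms such that
$$\text{no }U\text{ with }W(Z,X)\subseteq U\subseteq V_Z(S)\setminus\{c\}\text{ fits }X. \tag{4}$$

If $c\in V_Z(S)$, take $\{c\}$. Otherwise $V_Z(S)$ does not fit $X$, by Lemma 2(2), because $c\in\mathit{cl}(Y\cup S)$. If $V_Z(S)$ meets $X$, take one common atom. If not, $V_Z(S)$ violates a clause of $\mathit{Mark}(Q,X)$, and we take the body of that clause. In each case (4) holds.

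*Step 2: derivation trees.* For each $Z$, compute $V_Z(S)$ from $S$ by forward chaining. Record for each added atom the clause that first derived it.

For each pair $(Z,X)$, build a tree with an unlabelled root whose children are labelled by the atoms of $W(Z,X)$. A node labelled by an atom of $S$ is a leaf. Any other node has as children the body atoms of its recorded clause. The tree is finite, every node has at most $k$ children, and the labels along a branch are distinct. There are at most $K^2$ such trees.

*Step 3: a branch for each element of $S$.* Let $a\in S$ and $S'=S\setminus\{a\}$. Choose $Z$ with $U_{S'}=V_Z(S')$. This set omits $c$ and is contained in $V_Z(S)$. Since $Y\cup S'$ is closed, Lemma 2(3) shows that it fits some $X\in E(Y)$. By (4), some atom of $W(Z,X)$ lies outside $V_Z(S')$.

If an atom of $V_Z(S)\setminus S$ lies outside $V_Z(S')$, then so does a body atom of its recorded clause. We can therefore descend in the tree of $(Z,X)$, through atoms outside $V_Z(S')$, until we reach an atom of $S$. That atom must be $a$. If $d_a$ is the depth of this leaf, then
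$$|V_Z(S)|-|V_Z(S')|\ge d_a. \tag{5}$$

*Step 4: averaging.* Different elements of $S$ give different leaves. In a tree with at most $k$ children per node, the sum of $k^{-\text{depth}}$ over the leaves is at most 1 (Kraft's inequality). Hence $\sum_{a\in S}k^{-d_a}\le K^2$, and by convexity
$$\frac1{|S|}\sum_{a\in S}d_a\ge\log_k\frac{|S|}{K^2}.$$

Let $\Phi(S)=\sum_{Z\in E(\emptyset)}|V_Z(S)|$. By (5) and monotonicity, $\Phi(S)-\Phi(S\setminus\{a\})\ge d_a$.

Let $\varphi_j$ be the average of $\Phi$ over the $j$-element subsets of $\Gamma$. Deleting a uniformly random element from a uniformly random $j$-element set gives a uniformly random $(j-1)$-element set. Thus $\varphi_j-\varphi_{j-1}\ge\log_k(j/K^2)$ for $1\le j\le m-1$. Summing these inequalities gives
$$K\,|\mathit{At}(Q)|\ge\varphi_{m-1}\ge\log_k\big((m-1)!\big)-2(m-1)\log_kK.$$
Exactly $m+1$ atoms of $Q$ are not auxiliary, and the bound follows. ∎

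### A program that transmits truth but no marks

All our upper bounds share one component. Let $D_i=\{a_i\}$ if $P=\mathit{Long}_m$, and $D_i=\{a_i,b_i\}$ if $P=\mathit{Nest}_m$. Let $G$ be the following program of size $O(m)$, where $1\le i\le m$ and $x\in D_i$:
$$z_0.\qquad\bar x\leftarrow\mathit{not}\ x.\qquad z_i\leftarrow z_{i-1},x,\mathit{not}\ \bar x.\qquad c\leftarrow z_m.$$

**Lemma 3.** *For every context $R$, restriction is a bijection from the stable sets $X$ of $G\cup R$ onto the stable sets of $P\cup R$. For each such $X$, every clause of $\mathit{Mark}(G,X)$ has some $z_i$ in its body.*

*Proof.* In a stable set $X$, we have $\bar x\in X$ iff $x\notin X$. Also, $z_i\in X$ iff $X$ meets each of $D_1,\dots,D_i$. Every $X_0\subseteq\mathit{At}(P\cup R)$ has exactly one extension $X$ with these two properties.

For this $X$, the program $G^X$ consists of the fact $z_0$, the facts $\bar x$ for $x\notin X_0$, the rules $z_i\leftarrow z_{i-1},x$ for $x\in D_i\cap X_0$, and $c\leftarrow z_m$. A subset of $X_0$ extends by auxiliary atoms to a model of $G^X$ inside $X$ iff it satisfies $P$. Moreover, the only possible such extension of $X_0$ itself is $X$. Since $R^X=R^{X_0}$, the set $X$ is stable iff $X_0$ is.

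The rules for $z_0$ and $\bar x$ contribute no marking clauses. A rule for $z_i$ contributes one only if $x\in X$ and $z_i\notin X$, and then $z_{i-1}\notin X$. The last rule contributes one only if $c\notin X$, and then $z_m\notin X$. ∎

In the programs below, the atoms $z_i$ occur only in $G$. They are therefore never marked, and $\mathit{Mark}(G,X)$ can be ignored.

### Proof of Theorem 1, parts 2 and 3

The program $Q$ consists of $G$ and three further groups of rules.

*Counting the atoms that are not true.* A sequence of $m$ bits can be sorted by a Boolean circuit with $O(m)$ gates of fan-in two, negation being allowed (Muller and Preparata 1975). Hence there is a circuit of $O(m)$ NOR gates, with inputs $\Gamma$ and outputs $o_1,\dots,o_m$, in which $o_j$ is false iff exactly $j$ inputs are false. We represent a gate $g$ with inputs $x,y$ by the rule $g\leftarrow\mathit{not}\ x,\mathit{not}\ y$. In a stable set the gate atoms have their circuit values, and these rules contribute no marking clauses.

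*Counting the marked atoms.* Take a tree of depth at most $\lceil\log_km\rceil$ with leaves $1,\dots,m$ and at most $k$ children per node. Let $|v|$ be the number of leaves in the subtree of $v$. We introduce atoms $w_{v,j}$ for $1\le j\le|v|$, at most $m(\lceil\log_km\rceil+1)$ in all. For each leaf $i$ we add
$$w_{i,1}\leftarrow a_i,\mathit{not}\ a_i.$$
For each node $v$ with children $v_1,\dots,v_\ell$, and all numbers $0\le j_s\le|v_s|$ with sum $j\ge1$, we add
$$w_{v,j}\leftarrow w_{v_1,j_1},\dots,w_{v_\ell,j_\ell},$$
omitting the atoms with $j_s=0$.

*Comparing the counts.* For $1\le j\le m$ we add $c\leftarrow w_{\mathrm{root},j},\mathit{not}\ o_j$.

Let $R$ be a context. No atom $w_{i,1}$ belongs to a stable set, and hence no $w_{v,j}$ does. By Lemma 3, the stable sets of $Q\cup R$ correspond bijectively to the stable sets $X_0$ of $\mathit{Long}_m\cup R$. Both programs are LPODs, so their answer sets also correspond bijectively.

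In the least model of the marking clauses, $w_{v,j}$ is marked iff at least $j$ of the atoms $a_i$ below $v$ are marked. Suppose that $c\notin X_0$, so that $j=|\Gamma\setminus X_0|\ge1$. The last group then contributes only the clause $c\leftarrow w_{\mathrm{root},j}$. It fires iff all of $\Gamma\setminus X_0$ is marked, exactly as the clause of $\mathit{Mark}(\mathit{Long}_m,X_0)$ does. If $c\in X_0$, neither program has a marking clause for $c$.

Corresponding answer sets therefore have the same set $U$ of non-auxiliary marks. The auxiliary marks form a set $w(U)$ that depends only on $U$ and is monotone in $U$. Hence $U\subsetneq U'$ iff $U\cup w(U)\subsetneq U'\cup w(U')$. The bijection thus preserves the preference order, which proves part 2.

For part 3, replace the internal nodes of the tree by a sorting network with $O(m\log m)$ comparators (Ajtai et al. 1983), whose inputs are the atoms $w_{i,1}$. A comparator with inputs $x,y$ and outputs $x',y'$ becomes the rules $x'\leftarrow x$, $\ x'\leftarrow y$ and $y'\leftarrow x,y$. The $j$th largest output takes the place of $w_{\mathrm{root},j}$, and the same argument applies. ∎

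## Appendix C: Proofs of Section 7

### Proof of Theorem 2, parts 1 and 2

We list the possible reasons why a set $U$ fails to fit a set $X$. Each reason, called a *witness*, consists of a condition on $X$ and a separate condition on $U$.

- Each atom $x$ of $Q$ is a witness. Its conditions are $x\in X$ and $x\in U$.
- Each triple $(\rho,j,\ell)$ is a witness, where $\rho$ is a rule (1) of $Q$, $1\le j\le n$ and $0\le\ell\le|A|$. The condition on $X$ is that $X$ is disjoint from $B,\mathcal C_1,\dots,\mathcal C_j$ and $|A\cap X|=\ell$. The condition on $U$ is that $\mathcal C_j\cap U=\emptyset$ and $|A\cap U|=|A|-\ell$.

If $X$ and $U$ are disjoint, then $A\setminus X\subseteq U$ iff $|A\cap X|+|A\cap U|=|A|$. It follows that $U$ fails to fit $X$ iff both conditions of some witness hold.

For $\emptyset\ne I\subsetneq\{1,\dots,m\}$, let
$$S_I=\{a_i\mid i\in I\},\qquad Y_I=\{b_i\mid i\notin I\},\qquad U_I=U_{S_I}.$$
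The sets $S_I$ and $Y_I$ are closed, and $Y_I\cup S_J$ is closed iff $I\not\subseteq J$. Since $c\notin U_J$, parts 2 and 3 of Lemma 2 give
$$U_J\text{ fits no member of }E(Y_I)\iff I\subseteq J. \tag{6}$$

*Part 2.* For each $X\in E(Y_I)$, choose a witness that $U_I$ does not fit $X$. Let $\omega(I)$ be the set of chosen witnesses, which has between 1 and $K$ members.

Suppose that $\omega(I)=\omega(J)$. The set $U_J$ satisfies the condition on $U$ of every witness in this set. Each $X\in E(Y_I)$ satisfies the condition on $X$ of at least one of them. So $U_J$ fits no member of $E(Y_I)$, and (6) gives $I\subseteq J$. By symmetry, $I=J$.

Let $s=\|Q\|$, and note that $s\ge2m+1\ge5$. Suppose that $Q$ has $h$ occurrences of atoms in heads and $b$ in positive bodies. Since $h+b\le s$, the number of witnesses is at most
$$s+h(b+1)\le s+(s+1)^2/4\le s^2.$$
As $\omega$ is injective, $2^m-2\le s^{2K}$.

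*Part 1.* Now $E(Y_I)$ has a single member $X_I$, and $\omega(I)$ consists of a single witness. Consider only the sets $I$ of size $\lfloor m/2\rfloor$. As above, no two of them have the same atom as their witness.

Suppose that $I$ and $J$ have witnesses $(\rho,j,\ell)$ and $(\rho,j',\ell)$, with $j'\le j$. Then $X_I$ also satisfies the condition on $X$ of $(\rho,j',\ell)$. So $U_J$ does not fit $X_I$. By (6), $I\subseteq J$, and hence $I=J$. Each pair $(\rho,\ell)$ is therefore used at most once, which gives
$$\binom m{\lfloor m/2\rfloor}\le|\mathit{At}(Q)|+\sum_{\rho\in Q}(|A_\rho|+1)\le2\|Q\|,$$
where $A_\rho$ is the positive body of $\rho$. ∎

### Proof of Theorem 2, part 3

Partition $\{1,\dots,m\}$ into nonempty blocks $I_1,\dots,I_K$ of size at most $\lceil m/K\rceil$. The translation guesses a block and tests only that block when it marks $c$.

Let $Q$ consist of $G$, the rules (2) on auxiliary atoms $t,u,f$, and the rules
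$$\begin{array}{ll}
p_j\leftarrow\mathit{not}\ q_j.\qquad q_j\leftarrow\mathit{not}\ p_j.&(1\le j<K)\\
f\leftarrow\mathit{not}\ q_j,\mathit{not}\ p_{j+1},\mathit{not}\ f.&(1\le j<K-1)\\
c\leftarrow u,\{x_i\mid i\in I_j\},\mathit{not}\ q_j,\mathit{not}\ p_{j-1}.&(1\le j\le K,\text{ all choices }x_i\in D_i)
\end{array}$$
The atoms $p_0$ and $q_K$ have no rules. The size of $Q$ is $O(m2^{m/K})$.

In a stable set, the true atoms among $p_1,\dots,p_{K-1}$ form a final segment. There are $K$ such segments, and each makes $q_j$ and $p_{j-1}$ both false for exactly one $j$. The atom $u$ is never true. By Lemma 3, the stable sets of $Q\cup R$ correspond to the pairs $(X_0,j)$, where $X_0$ is stable for $P\cup R$ and $1\le j\le K$. So $Q\cup R$ has exactly $K$ times as many answer sets as $P\cup R$.

Fix $X_0$. Its set $U$ of marks in $P\cup R$ is the least model of $\mathit{Mark}(R,X_0)$ with the following property: if $X_0\cup U$ meets every $D_i$, then it contains $c$. The marks of $(X_0,j)$ are $U_j\cup\{u,f\}$, where $U_j$ is defined in the same way using only the indices $i\in I_j$.

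The requirement on $U_j$ is stronger, so $U\subseteq U_j$ for every $j$. Moreover, $U=U_j$ for some $j$. If $c\in X_0\cup U$, any $j$ will do. Otherwise $X_0\cup U$ misses some $D_i$, and we take the block that contains $i$.

Thus a most preferred answer set of $Q\cup R$ must have $U_j=U$. An answer set with $U_j=U$ is most preferred iff $(X_0,U)$ is most preferred for $P\cup R$. ∎

## Appendix D: Proofs of Section 8

**Lemma 4.** *Let $N$ be a four-valued interpretation. Let $X'$, $X$ and $U$ be its sets of atoms with value $T$, with value at least $T^*$, and with value $F^*$, respectively. Then $N$ is a model of a DLPOD $P$ iff $X'$ and $X$ satisfy $P^X$ and $U$ satisfies $\mathit{Mark}(P,X)$.*

*Proof.* A rule with $B\cap X\ne\emptyset$ is satisfied by $N$ and contributes to neither program. Any other rule is satisfied iff, for each $v\in\{F^*,T^*,T\}$, its head has value at least $v$ whenever all atoms of $A$ do.

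For $v=F^*$, this says that $U$ satisfies the marking clauses of the rule. If it does and $A\subseteq X\cup U$, then the head has the value $N(\mathcal C_r)$, with $r$ as in Definition 4. The conditions for $v=T^*$ and $v=T$ then say that $X$ and $X'$ satisfy $\mathcal C_r\leftarrow A$. ∎

### Proof of Theorem 3

Let $M=(X,U)$. An interpretation $N\preceq_0M$ is given by a set $X'\subseteq X$ of atoms that keep the value $T$ and a set $U'\subseteq U$ of atoms that keep the value $F^*$. Its set of atoms with value at least $T^*$ is still $X$. By Lemma 4, $M$ is a $\preceq_0$-minimal model iff $X$ and $U$ are minimal models of $P^X$ and $\mathit{Mark}(P,X)$. Part 1 follows from Lemma 1.

The conditions of part 2 are necessary, because $\preceq_0$ is contained in $\preceq$, and $(X',U')\preceq(X,U)$ means that $X'\subseteq X$ and $U'\subseteq U$.

Conversely, assume that they hold, and let $N\preceq M$ be a model. By Lemma 4, replacing $T^*$ by $T$ in $N$ gives a solid model $N^+$, and $N^+\preceq M$. By assumption $N^+=M$. Hence $N\preceq_0M$, and part 1 gives $N=M$. ∎

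### Proof of Theorem 4

Write $[m]=\{1,\dots,m\}$. Let $Q$ consist of $G$, the rules (2) on auxiliary atoms $t,u,f$, and the following rules, where $i\in[m]$ and $x\in D_i$:
$$\begin{array}{lll}
(g_i\vee u)\times t.\quad&p\leftarrow u,x,\mathit{not}\ g_i.\quad&c\leftarrow u,g_1,\dots,g_m.\\
(e\vee p)\times t.&h\leftarrow e.&f\leftarrow\mathit{not}\ h,\mathit{not}\ f.
\end{array}$$
Its size is $O(m)$. The atom $g_i$ guesses that $a_i\vee b_i$ has value at least $F^*$. We show that $\preceq$-minimality eliminates all wrong guesses.

Fix a context $R$. By Theorem 3, it suffices to examine the answer sets of $Q\cup R$.

*The answer sets.* Every stable set omits $f,u,p$ and contains $t,h,e$. The atoms $g_i$ can be chosen freely. By Lemma 3, the stable sets correspond to the pairs $(X_0,I)$, where $X_0$ is stable for $\mathit{Nest}_m\cup R$ and $I\subseteq[m]$ indexes the true atoms $g_i$.

The marking clauses contain the fact $u$, which makes the disjunctive clauses $g_i\vee u$ redundant. So each pair yields exactly one answer set $M(X_0,I)$. Its auxiliary marks are $u$, $f$ and possibly $p$.

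Let $U_0$ be the least model of $\mathit{Mark}(R,X_0)$, and let
$$I_0=\{i\mid D_i\text{ meets }X_0\cup U_0\}.$$
If $I=[m]$ and $c\notin X_0$, the non-auxiliary marks of $M(X_0,I)$ form the least model of $\mathit{Mark}(R,X_0)$ that contains $c$. Otherwise they form $U_0$. It follows that $p$ is marked iff $I_0\not\subseteq I$. It also follows that $M(X_0,I_0)$ restricts to the answer set of $\mathit{Nest}_m\cup R$ whose true atoms are $X_0$.

We now determine which of the answer sets $M(X_0,I)$ are $\preceq$-minimal.

*Case 1: $I_0\not\subseteq I$.* Change the value of $e$ from $T$ to $F$. Since $p$ is marked, both rules that mention $e$ remain satisfied. So $M(X_0,I)$ is not $\preceq$-minimal.

*Case 2: $I_0\subsetneq I$.* The model $M(X_0,I_0)$ has fewer true atoms, and its marks $U_0\cup\{u,f\}$ are among those of $M(X_0,I)$. Again $M(X_0,I)$ is not $\preceq$-minimal.

*Case 3: $I=I_0$.* Write $M(X_0,I_0)=(X,U)$. Let $N=(X',U')$ be a solid model with $X'\subseteq X$ and $U'\subseteq U$. We show that $N=(X,U)$.

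Consider a rule of $Q\cup R$ without $\vee$, and suppose that $B\cap X=\emptyset$ and $A\subseteq X'$. Its body has the value $T$ in $N$. So some head atom lies in $X'$ and all earlier head atoms lie in $U'$. Since $U'$ is disjoint from $X$, this atom is the first head atom in $X$. Thus $X'$ satisfies the contribution to $(Q\cup R)^X$ of every rule without $\vee$.

Since $N(p)=F$ and $e\notin U'$, the rule $(e\vee p)\times t$ forces $e\in X'$. The only rule with some $g_i$ in its positive body also has $u$ there, and $u\notin X$. Hence $X'\cup\{g_i\mid i\in I_0\}$ satisfies all of $(Q\cup R)^X$. By stability it equals $X$, so $X'$ and $X$ differ at most in the atoms $g_i$.

By Lemma 4, $U'$ therefore satisfies $\mathit{Mark}(R,X_0)$ and contains $U_0$. It also contains $u$. For $i\in I_0$, some $x\in D_i$ thus has value at least $F^*$ in $N$. Since $N(p)=F$, the rule $p\leftarrow u,x,\mathit{not}\ g_i$ forces $g_i\in X'$. So $X'=X$, and then $U'=U$ by Lemmas 1 and 4. By Theorem 3, $M(X_0,I_0)$ is $\preceq$-minimal.

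Restriction is therefore a bijection from the solid $\preceq$-minimal models of $Q\cup R$ onto the answer sets of $\mathit{Nest}_m\cup R$. The latter program is an LPOD, so by Theorem 1 of CRT these answer sets are its solid $\preceq$-minimal models. The auxiliary marks are always exactly $u$ and $f$, so the bijection preserves the preference order. ∎
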